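# The Minimax Price of Distribution-First Learning for Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-first learner estimates the conditional outcome distributions once and obtains a treatment rule for any criterion by plug-in. We determine the cost of this reuse for expected-utility criteria in a balanced two-arm randomized trial with outcomes in $[0,1]$. Fix any infinite class of rules that has finite VC dimension and contains the two constant rules. Training separately for each criterion gives regret $O(n^{-1/2})$ against this class. We prove that the minimax regret of distribution-first learning, over all possible first stages, has exact order $n^{-1/3}$ for nondecreasing utilities and $n^{-2/5}$ for concave Lipschitz utilities. Serving only $N$ utilities costs, in the worst case, the smaller of this rate and $\sqrt{\log N/n}$. For threshold rules in one uniform covariate, we also find the exact rate under Hölder and margin conditions with exponents $\beta\le1$ and $\kappa\le 1/\beta$. It is polynomially slower than criterion-specific learning whenever $\beta\kappa<1$.

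## 1 Introduction

An individualized treatment rule (ITR) assigns treatment from patient covariates so as to maximize a criterion. Patients weigh good and bad outcomes differently, so one trial may have to inform many criteria. The usual approach trains a new rule for each of them [2, 3].

Fang, Chen and Liu [1] propose to fit the treatment-specific conditional distributions once and to evaluate each criterion on that fit. They bound the regret of the resulting rule by the first-stage error. These bounds improve with the first stage, which leaves open whether a good enough first stage would match criterion-specific training.

**Problem description.** We ask: *how small can plug-in regret be when the first stage is arbitrary but is not told which criterion will be used?* The first stage may fit both arms jointly, randomize, use unlimited computation, and know the family of criteria and the competing rules. Each criterion is fixed before the data are drawn and is judged by its own expected regret.

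**Related work and our method.** For one criterion, empirical welfare maximization has regret $O(\sqrt{\nu/n})$ against a class of VC dimension $\nu$, and this is optimal [3]. Wan, Li and Wu [4] give near-minimax bounds for a given risk functional of the marginal outcome law. Hong, Huang and Li [5] compare learning an objective with learning a distribution, and prove a lower bound for nonnegative weights that ignore the outcomes. Our lower bound places no restriction on how the data are used.

The closest literature is omniprediction [6], where one forecast must serve many losses. For binary outcomes this costs essentially nothing beyond minimizing one loss [7]. Lu, Roth and Shi [8] treat real outcomes, and their guarantee for finite families is logarithmic in the number of losses. The finite-family part of our upper bound is a version of theirs. For $K$ labels and bounded Lipschitz losses, [9] proves a sample lower bound $\Omega_K(\varepsilon^{-\max\{K-1,(K+2)/2\}})$, so a gap between one loss and many is already known in multiclass prediction. That bound holds for a fixed number of labels. With two treatments and a fixed number of outcome values there is no polynomial gap (Remark 1), so a different obstruction is needed here.

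The obstruction is that an estimated treatment contrast is linear in the *utility*, however nonlinear it is in the data. The effect resembles the suboptimality of linear smoothers over inhomogeneous classes [10]. We combine this linearity with Assouad's method [11] and with the unavoidable traces of Balogh and Bollobás [12]. The upper bound uses the idea of decision calibration [13], smoothed best responses [14], and the minimax-swap argument of online learning [15].

**Contributions.** We work with balanced trials, bounded outcomes, expected-utility criteria, and VC classes that contain the constant rules. (1) We show that every distribution-first learner is polynomially slower than criterion-specific training on every infinite class, even when the optimal rule lies in the class. (2) We prove matching upper bounds, without logarithmic factors. (3) Under the smoothness and margin conditions of [1], we determine exactly how far its kernel rate can be improved for one-dimensional threshold rules.

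## 2 Distribution-First ITR Learning

The data are $n$ independent copies of $Z=(X,A,Y)$, with $X\in\mathcal X$ and $A\in\{-1,+1\}$. Points of $\mathcal X$ are measurable.

**Assumption 1 (Balanced trial).** $Y=Y(A)\in[0,1]$, and $A$ is uniform and independent of $(X,Y(-1),Y(+1))$.

We call such a law $P$ a *trial* and write $F_a(\cdot\mid x)$ for the law of $Y(a)$ given $X=x$. We identify laws with their distribution functions. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 2.1 Treatment criteria

We use two convex families of utilities.

**Monotone utilities.** $\mathcal U_1$ consists of the nondecreasing $u:[0,1]\to[0,1]$ with $u(0)=0$ and $u(1)=1$.

**Risk-averse utilities.** $\mathcal U_2$ consists of the concave, 2-Lipschitz members of $\mathcal U_1$.

The criterion of $u$ is $\mathcal T_u(F)=\int u\,dF$. Since
$$u(y)=\int_0^1\mathbf 1\{u(y)>s\}\,ds \tag{1}$$
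is a mixture of indicators of half-lines, $\mathcal T_u$ is 1-Lipschitz in the Kolmogorov distance. It therefore satisfies the stability assumption of [1] with exponent one. It is also a cumulative prospect criterion with linear probability weights.

Define the contrast $\Delta_u(x)=\int u\,d(F_{+1}-F_{-1})(\cdot\mid x)$ and the value $V_u(\pi)=\mathbb E\,\mathcal T_u\{F_{\pi(X)}(\cdot\mid X)\}$. Then
$$V_u(\pi)-V_u(\pi')=\tfrac12\mathbb E[(\pi-\pi')(X)\Delta_u(X)]=\mathbb E[(\pi-\pi')(X)\,A\,u(Y)].$$

### 2.2 First stages and the benchmark

A *distribution-first learner* is any measurable map from the data and an independent seed to conditional laws $\widehat F_{\pm1}(\cdot\mid x)$. As in Algorithm 1 of [1], its rule for $u$ is
$$\widehat\pi_u(x)=\begin{cases}+1,&\widehat\Delta_u(x)\ge0,\\-1,&\widehat\Delta_u(x)<0,\end{cases}\qquad \widehat\Delta_u(x)=\int u\,d(\widehat F_{+1}-\widehat F_{-1})(\cdot\mid x).$$
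The lower bounds hold equally for any tie-breaking that does not depend on $u$.

**Assumption 2 (Benchmark class).** The class $\Pi$ of measurable rules contains both constant rules and has VC dimension $\nu<\infty$. Every member is a pointwise limit of members of a fixed countable subclass.

The last condition serves only for measurability. Define
$$\mathcal R_u(\pi)=\sup_{\pi'\in\Pi}V_u(\pi')-V_u(\pi),\qquad \mathfrak R_n(\Pi,\mathcal U)=\inf_{\widehat F}\ \sup_{P}\ \sup_{u\in\mathcal U}\ \mathbb E\,\mathcal R_u(\widehat\pi_u).$$
The plug-in rule need not belong to $\Pi$. Call $(P,u)$ *well specified* if $\Pi$ contains a rule that is optimal among all rules. In that case $\mathcal R_u$ is the regret used in [1]:
$$\mathcal R_u(\pi)=\mathbb E\big[|\Delta_u(X)|\,\mathbf 1\{\pi(X)\Delta_u(X)<0\}\big]. \tag{2}$$

For comparison, let $f_{\pi,u}(z)=\pi(x)\,a\,u(y)$ and let $P_n$ be the empirical law. The empirical process of a class of sets of VC dimension $\nu$ has expected supremum at most $C\sqrt{\nu/n}$ [16, Theorem 8.3.23]. Together with (1), this gives
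$$\mathbb E\sup_{\pi\in\Pi,\,u\in\mathcal U_1}|(P_n-P)f_{\pi,u}|\le C\sqrt{\nu/n}. \tag{3}$$
Hence *empirical welfare maximization* (EWM), which maximizes $P_nf_{\pi,u}$ over $\Pi$ separately for each $u$, has regret $O(\sqrt{\nu/n})$ simultaneously for all utilities.

## 3 Theoretical Properties

Throughout, Assumptions 1–2 hold and $k\in\{1,2\}$.

Say that $\Pi$ has an *$m$-pattern* if there are distinct points $x_1,\dots,x_m$, signs $\sigma,\sigma'$, and rules $\pi_j^\pm\in\Pi$ such that
$$\pi_j^\pm(x_i)=\sigma\ \ (i<j),\qquad \pi_j^\pm(x_j)=\pm1,\qquad \pi_j^\pm(x_i)=\sigma'\ \ (i>j).$$

**Theorem 1 (Lower bound for every first stage).** *If $\Pi$ has an $m$-pattern and $1\le m\le n^{1/(2k+1)}$, there is a family $\mathcal U\subset\mathcal U_k$ of at most $8^m$ utilities with*
$$\mathfrak R_n(\Pi,\mathcal U)\ge c\sqrt{m/n}.$$
*The bound holds even if only well-specified pairs are counted. Every infinite $\Pi$ has an $m$-pattern for every $m$.*

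To see the conflict, consider $m$ equally likely patient types. Under some criteria, type $j$ differs sharply from the others, so the estimate for that type must respond to its own outcome law. Under other criteria, all types share one small effect, and the estimate should pool them. The proof places these criteria on parallel segments in the space of utilities, where a linear functional cannot meet both demands.

**Theorem 2 (Matching upper bound).** *For every nonempty $\mathcal U\subseteq\mathcal U_k$,*
$$\mathfrak R_n(\Pi,\mathcal U)\le C\sqrt{\frac{\nu}{n}}+C\min\left\{\sqrt{\frac{\log|\mathcal U|}{n}},\ n^{-k/(2k+1)}\right\}.$$

No smoothness in $x$ is assumed, and the exponent does not depend on the covariate dimension.

**Corollary 1 (Exact price).** *With constants depending only on $\Pi$,*
$$\mathfrak R_n(\Pi,\mathcal U_k)\asymp\begin{cases}n^{-1/2},&\Pi\text{ finite},\\ n^{-k/(2k+1)},&\Pi\text{ infinite}.\end{cases}$$
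*If $\Pi$ is infinite and $N\ge8$, the supremum of $\mathfrak R_n(\Pi,\mathcal U)$ over families $\mathcal U\subset\mathcal U_k$ with $|\mathcal U|\le N$ is of order $\min\{\sqrt{\log N/n},\,n^{-k/(2k+1)}\}$.*

The hard trials in Theorem 1 have discrete covariates. The next result shows that the gap survives under the regularity conditions of [1].

**Assumption 3 (Smooth threshold model).** $X$ is uniform on $[0,1]$, $u\in\mathcal U_1$, and:

1. $\sup_{a,y}|F_a(y\mid x)-F_a(y\mid x')|\le L|x-x'|^\beta$ for all $x,x'$;
2. $\mathbb P\{|\Delta_u(X)|\le t\}\le C_\Delta t^\kappa$ for all $t>0$;
3. for some $\tau\in[0,1]$, $(x-\tau)\Delta_u(x)\ge0$ for all $x$.

Here $\Pi$ is the class of threshold rules, so these pairs are well specified.

**Theorem 3 (Exact rate under smoothness and margin conditions).** *Fix $0<\beta\le1$, $0\le\kappa\le1/\beta$ and $L>0$. Fix $C_\Delta\ge1$ sufficiently large in terms of these. With the supremum taken over pairs satisfying Assumption 3,*
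$$\inf_{\widehat F}\ \sup_{(P,u)}\ \mathbb E\,\mathcal R_u(\widehat\pi_u)\asymp n^{-\frac{(1+\beta)(1+\kappa)}{3+2\beta+\kappa}},$$
*where the constants depend on $\beta,\kappa,L,C_\Delta$. A histogram first stage attains this rate.*

On this model EWM has regret $O(n^{-(1+\kappa)/(2+\kappa)})$, by [3, Theorem 2.3] for $\kappa>0$ and by (3) for $\kappa=0$. Corollary 3 of [1], which does not use the threshold structure, gives exponent $\beta(1+\kappa)/(2\beta+1)$ up to logarithms. If $\beta\kappa<1$, then
$$\underbrace{\frac{\beta(1+\kappa)}{2\beta+1}}_{\text{bound in [1]}}\ <\ \underbrace{\frac{(1+\beta)(1+\kappa)}{3+2\beta+\kappa}}_{\text{best distribution-first}}\ <\ \underbrace{\frac{1+\kappa}{2+\kappa}}_{\text{EWM}}.$$
The three exponents coincide at $\beta\kappa=1$. For $\beta=1$ and $\kappa=0$ they are $1/3$, $2/5$ and $1/2$. All proofs are in Appendix A.

## 4 Examples

**Linear rules.** For linear rules in a fixed dimension, EWM reaches regret $\varepsilon$ with $O(\varepsilon^{-2})$ observations. By Corollary 1, the best distribution-first learner needs order $\varepsilon^{-3}$ observations for monotone utilities and $\varepsilon^{-5/2}$ for risk-averse ones.

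**One biomarker among many.** Let $\mathcal X=\{-1,+1\}^p$ with $p\ge2$, and let $\Pi$ consist of the two constants and the $p$ coordinate rules. EWM has regret $O(\sqrt{\log p/n})$. The $p$ points with exactly one positive coordinate form a $p$-pattern, so
$$\mathfrak R_n(\Pi,\mathcal U_k)\ge c\min\{\sqrt{p/n},\ n^{-k/(2k+1)}\}.$$
For $p\le n^{1/(2k+1)}$, the sample size needed by any first stage thus grows linearly in $p$, although the optimal rule uses at most one biomarker.

## 5 Discussion

A single fitted distribution cannot pass on the full benefit of a simple optimal rule to every member of a rich family of utilities. To recover the root-$n$ rate, the second stage must do more than evaluate the criterion on the fit. A short list of utilities costs little, since $N$ of them add at most $C\sqrt{\log N/n}$.

The results are worst-case statements, and the hard utility depends on the trial and on $n$. The lower bounds extend to any larger family of criteria, but they say nothing about CVaR alone or about a parametric prospect-theory family. The learner in Theorem 2 is randomized and comes from a minimax theorem, so we make no claim about its running time. An efficient version, and an analogue of Theorem 3 for several covariates, remain open.

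## Appendix A Additional theoretical details

### A.1 A general lower-bound construction

The first lemma realizes a list of functions as the contrasts of a single trial.

**Lemma 1 (Prescribed contrasts).** *Let $f_1,\dots,f_M$ be measurable functions on $\mathcal X$, set $f_0=f_{M+1}=0$, and suppose $\sum_{l=0}^M|f_{l+1}-f_l|\le14$ everywhere. Let $0<\lambda\le(M+1)^{1-k}/28$. Then there are $v_1,\dots,v_M\in\mathcal U_k$ and conditional laws $F^0_{\pm1}$ under which $v_l$ has contrast $\lambda f_l$. Each of these laws has mass at least $1/4$ at $0$ and at $1$.*

*Proof.* Let $t_l=l/(M+1)$. For $k=1$, take
$$v_l(y)=\mathbf 1\{y\ge t_l\},\qquad D_x=\lambda\sum_{l=1}^Mf_l(x)(\delta_{t_l}-\delta_{t_{l-1}}).$$
For $k=2$, take
$$v_l(y)=(1-t_l)y+\min(y,t_l),\qquad D_x=\lambda(M+1)\sum_{l=1}^Mf_l(x)(2\delta_{t_l}-\delta_{t_{l-1}}-\delta_{t_{l+1}}).$$
In both cases $v_l\in\mathcal U_k$, the signed measure $D_x$ has total mass zero, and $\int v_l\,dD_x=\lambda f_l(x)$. The atoms of $D_x$ are scaled first or second differences of $(f_l(x))_l$. Its total variation norm is therefore $\|D_x\|\le28\lambda(M+1)^{k-1}\le1$. With $D_x^\pm$ its positive and negative parts, set
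$$F^0_{\pm1}(\cdot\mid x)=D_x^\pm+\tfrac12\big(1-\tfrac12\|D_x\|\big)(\delta_0+\delta_1). \tag{4}$$
These are probability laws with the required properties. ∎

**Lemma 2 (Parallel segments).** *Fix a covariate law and measurable functions $b,g,r_1,\dots,r_m,\phi_1,\dots,\phi_m$ bounded by one in absolute value. Suppose that:*

1. *$\phi_j\ge0$, $\phi_i\phi_j=0$ for $i\ne j$, and $\sum_{j<m}|r_{j+1}-r_j|\le2$;*
2. *there are disjoint sets $E_j$, each of probability at least $\mu$, such that on $E_j$ we have $b=r_j=0$, $g\ge\gamma$ and $\phi_j-g/2\ge\gamma$, where $\gamma>0$;*
3. *$0<\lambda\le m^{1-k}/200$, and $4n\lambda^2\,\mathbb E\phi_j(X)^2\le m^2$ for all $j$.*

*Then there is a set of at most $8^m$ pairs $(P,u)$ with $u\in\mathcal U_k$, each having one of the contrasts*
$$\frac{\lambda}{10}\Big(b\pm\frac gm\Big),\qquad\frac{\lambda}{10}\Big(r_j\pm\big(\phi_j-\tfrac g2\big)\Big), \tag{5}$$
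*with the following property. For every distribution-first learner, the right side of (2) at $\widehat\pi_u$ has expectation at least $\lambda\gamma\mu/160$ on one of these pairs.*

*Proof.* **The trials.** Apply Lemma 1 to the list
$$g,\ -g,\ b,\ \phi_1,\dots,\phi_m,\ -\phi_1,\dots,-\phi_m,\ r_1,\dots,r_m.$$
Its variation is at most $4+2+2+2+4=14$, and $M+1=3m+4\le7m$, so the lemma applies. Write $v[f]$ for the utility attached to the entry $f$. Put
$$v_0=\tfrac12(v[g]+v[-g]),\qquad\bar v[f]=v[f]-v_0.$$
Under $F^0$, the contrast of $v_0$ is $0$ and that of $\bar v[f]$ is $\lambda f$. Also $\bar v[-g]=-\bar v[g]$.

For $\omega\in\{0,1\}^m$ let $\theta_\omega=\frac{2\lambda}{5m}\sum_i\omega_i\phi_i$. Let $P_\omega$ be the trial with
$$F_{-1}=F^0_{-1},\qquad F_{+1}=F^0_{+1}-\theta_\omega(x)(\delta_1-\delta_0).$$
The masses at $0$ and $1$ remain at least $1/8$. The modification subtracts $\theta_\omega$ from the contrast of every utility in $\mathcal U_1$.

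If $\omega$ and $\omega'$ differ only in coordinate $j$, bounding Kullback–Leibler divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(P_\omega^n,P_{\omega'}^n)\le8n\Big(\frac{2\lambda}{5m}\Big)^2\mathbb E\phi_j^2\le\frac8{25}.$$
By Pinsker's inequality, the total variation distance between these sample laws is at most $1/2$.

**The utilities.** Define
$$\begin{aligned}
u_\omega&=v_0+\frac{2}{5m}\sum_i\omega_i\bar v[\phi_i],\\
u_\omega^\pm&=u_\omega+\frac1{10}\Big(\bar v[b]\pm\frac1m\bar v[g]\Big),\\
w_{\omega,j}^\pm&=u_\omega+\frac1{10}\Big(\bar v[r_j]+\bar v[-\phi_j]+\bar v[\phi_j]\pm\big(\bar v[\phi_j]-\tfrac12\bar v[g]\big)\Big).
\end{aligned}$$
Replace $-\bar v[g]$ by $\bar v[-g]$ wherever it occurs. Each of these functions is then $v_0$ plus a nonnegative combination of the $\bar v[f]$ with total weight at most $0.85$. It is thus a convex combination of members of $\mathcal U_k$ and belongs to $\mathcal U_k$.

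Under $P_\omega$, the contrast of $u_\omega$ vanishes. Hence $u_\omega^\pm$ and $w^\pm_{\omega,j}$ have the contrasts (5). Pairing these utilities with $P_\omega$ gives $2^m(2m+2)\le8^m$ pairs. On $E_j$, the optimal treatment for both $u^\pm_\omega$ and $w^\pm_{\omega,j}$ is $\pm1$. The gaps there are at least $\lambda\gamma/(10m)$ and $\lambda\gamma/10$, respectively.

**The obstruction.** Suppose $\omega_j=0$, and let $\omega'$ be $\omega$ with that coordinate changed to $1$. The definitions give
$$u_{\omega'}^--u_\omega^+=\frac2m\big(w_{\omega,j}^+-w_{\omega,j}^-\big). \tag{6}$$
Fix $x\in E_j$, the data and the seed. The four decisions
$$\widehat\pi_{u_\omega^+}(x)=+1,\quad\widehat\pi_{u_{\omega'}^-}(x)=-1,\quad\widehat\pi_{w_{\omega,j}^+}(x)=+1,\quad\widehat\pi_{w_{\omega,j}^-}(x)=-1$$
cannot all hold. If they did, the linear functional $u\mapsto\widehat\Delta_u(x)$ would be negative on the left side of (6) and positive on the right side.

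The four failure probabilities under $P_\omega^n$ therefore sum to at least one. Evaluating the second under $P_{\omega'}^n$ instead lowers the sum by at most $1/2$. Define
$$\alpha_j(\omega)=\sum_\pm\int_{E_j}\mathbb P_\omega\{\widehat\pi_{u_\omega^\pm}(x)\ne\pm1\}\,dP_X(x),$$
and define $\alpha_j'(\omega)$ in the same way with $w^\pm_{\omega,j}$. We have shown that
$$\alpha_j(\omega)+\alpha_j(\omega')+\alpha'_j(\omega)\ge\mu/2.$$
Summing over $j$ and over $\omega$ with $\omega_j=0$ shows that some $\omega$ satisfies $\sum_j(\alpha_j+\alpha'_j)(\omega)\ge m\mu/4$.

Let $R$ be the largest expectation of (2) over the pairs. The bounds on the gaps give
$$\sum_j\alpha_j(\omega)\le\frac{20mR}{\lambda\gamma},\qquad\alpha'_j(\omega)\le\frac{20R}{\lambda\gamma}.$$
Hence $40mR/(\lambda\gamma)\ge m\mu/4$, which is the claim. ∎

### A.2 Proofs of the lower bounds

*Proof of Theorem 1.* Let $X$ be uniform on the points of the pattern. Take $b=0$, $g=1$, $\phi_j=\mathbf 1_{\{x_j\}}$ and $E_j=\{x_j\}$. Let $r_j(x_i)$ equal $\sigma$, $0$ or $\sigma'$ according as $i<j$, $i=j$ or $i>j$, and let $r_j=0$ elsewhere.

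Conditions 1 and 2 of Lemma 2 hold with $\mu=1/m$ and $\gamma=1/2$. Condition 3 holds with $\lambda=m^{3/2}n^{-1/2}/200$, because $m^{2k+1}\le n$. On the pattern, the signs of the contrasts (5) are those of the constant rules and of $\pi_j^\pm$. All pairs are therefore well specified, and Lemma 2 gives regret at least $\sqrt{m/n}/64000$.

Now let $\Pi$ be infinite. The existence of patterns is essentially the theorem of [12], and we include a short argument. Start with $\Pi_1=\Pi$. Given an infinite $\Pi_i$, choose $x_i$ at which its members are not unanimous, and a sign $\sigma_i$ taken there by infinitely many of them. Let $\Pi_{i+1}$ consist of those members, and choose $\pi_i\in\Pi_i$ with $\pi_i(x_i)=-\sigma_i$.

The points are distinct, and $\pi_j(x_i)=\sigma_i$ for $i<j$. By the pigeonhole principle and Ramsey's theorem, we may pass to an infinite subsequence on which $\sigma_i=\sigma$ for all $i$ and $\pi_j(x_i)=\sigma'$ for all $i>j$. If $\sigma'=\sigma$, pair $\pi_j$ with the constant rule $\sigma$. Otherwise pair it with $\pi_{j+1}$. On the sequence, the two rules differ exactly at $x_j$, as required. ∎

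*Proof of the lower bound in Theorem 3.* Put
$$h_0=n^{-\frac{1+\kappa}{3+2\beta+\kappa}},\qquad m=\Big\lceil h_0^{-\frac{1-\beta\kappa}{1+\kappa}}\Big\rceil,\qquad h=h_0/10.$$
Then $nh_0^{1+2\beta}\le m^2$ and $m\le2/h_0$. Let $c_j=(4j-2)h$ and $x_*=(4m+1)h\le1$. With $\psi(s)=\operatorname{sign}(s)|s|^\beta$, define
$$\begin{aligned}
b(x)&=(x-x_*)_+^\beta,& g(x)&=\min\{h,(x_*-x)_+\}^\beta,\\
r_j(x)&=\operatorname{sign}(x-c_j)\,(|x-c_j|-h)_+^\beta,& \phi_j(x)&=\tfrac12\{h^\beta+\psi(h-|x-c_j|)\}_+.
\end{aligned}$$
The function $\phi_j$ is supported on $[c_j-2h,c_j+2h]$, where $g=h^\beta$ and $b=0$. Also $r_j\ge r_{j+1}$ and $\mathbb E\phi_j^2\le4h^{1+2\beta}$.

Lemma 2 therefore applies with $k=1$, $E_j=[c_j-h/2,c_j+h/2]$, $\mu=h$, $\gamma=h^\beta/4$, and any constant $\lambda\le1/200$. It gives the lower bound $\lambda h^{1+\beta}/640$, which has the claimed order. It remains to check Assumption 3.

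**Smoothness.** Every function in the list of Lemma 2 has $\beta$-Hölder constant at most $2$. By (4), the distribution function of $F_a^0$ at any $y$ is a constant plus $\lambda$ times a bounded linear combination of one entry $f_l$ and two partial sums of $\sum_l|f_{l+1}-f_l|$.

Within the two $\phi$-blocks, $|\phi_{j+1}-\phi_j|=\phi_j+\phi_{j+1}$. A combination of the disjointly supported $\phi_j$ with bounded coefficients has bounded Hölder constant, and this also covers $\theta_\omega/\lambda$. Within the $r$-block the sum telescopes. Only a bounded number of other terms occur. Thus $F_a$ has Hölder constant at most $C\lambda$, and we take $\lambda=\min\{1/200,L/C\}$.

**The contrasts $r_j\pm(\phi_j-g/2)$.** Let $z=\big||x-c_j|-h\big|$. If $|x-c_j|\le h$, then $r_j=0$ and $\phi_j-g/2=z^\beta/2$. Otherwise $|r_j|=z^\beta$ and $|\phi_j-g/2|\le z^\beta/2$. The contrast therefore has threshold $\tau=c_j\mp h$ and absolute value at least $z^\beta/2$. The probability that its absolute value is at most $t$ is bounded by
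$$\min\{1,4(2t)^{1/\beta}\}\le4(2t)^\kappa.$$

**The contrasts $b\pm g/m$.** These have thresholds $0$ and $x_*$, and absolute value $b+g/m$. Put $\epsilon=h^\beta/m$. To the right of $x_*$, the set where $b\le t$ has length at most $\min\{1,t^{1/\beta}\}\le t^\kappa$. To the left, the set where $g/m\le t$ has length $h(t/\epsilon)^{1/\beta}$ if $t<\epsilon$, and length $x_*$ otherwise. Both are at most $x_*(t/\epsilon)^\kappa$, and
$$x_*\epsilon^{-\kappa}\le5m^{1+\kappa}h^{1-\beta\kappa}\le5\cdot2^{1+\kappa}.$$

After scaling by $\lambda/10$, all contrasts satisfy the margin condition with a constant depending only on $\beta,\kappa,L$. ∎

### A.3 Proofs of the upper bounds

We first treat finite sample spaces. Let $\mathcal N(\mathcal W,r)$ denote the covering number of $\mathcal W$ at radius $r$ in supremum norm.

**Lemma 3 (Finite trials).** *Let $\mathcal X$ and $\mathcal Y\subset[0,1]$ be finite, with $0,1\in\mathcal Y$. Let $\Pi$ be any class of VC dimension at most $\nu$, where $\nu\ge1$. Let $\mathcal W$ be a compact set of nondecreasing functions on $\mathcal Y$ with $u(0)=0$ and $u(1)=1$. For $0<\eta\le1$ put*
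$$H=1+\int_0^1\sqrt{\log\mathcal N(\mathcal W,\eta\delta)}\,d\delta.$$
*There is a distribution-first learner, with output supported on $\mathcal Y$, such that for all trials with outcomes in $\mathcal Y$ and all $u\in\mathcal W$,*
$$\mathbb E\,\mathcal R_u(\widehat\pi_u)\le C\{\eta+(\sqrt\nu+H)/\sqrt n\}.$$

*Proof.* Let $\mathcal D$ be the set of differences of two probability vectors on $\mathcal Y$. It is compact, convex and symmetric. A *forecast* is a map $D:\mathcal X\to\mathcal D$. Given a forecast, draw $\zeta$ uniformly from $[-1,1]$ and output laws with
$$(\widehat F_{+1}-\widehat F_{-1})(\cdot\mid x)=\tfrac12\{D(x)+\eta\zeta(\delta_1-\delta_0)\}\in\mathcal D.$$
The mean of $\widehat\pi_u(x)$ over $\zeta$ is
$$q_u(x)=\operatorname{clip}_{[-1,1]}\{\langle D(x),u\rangle/\eta\}.$$

Consider the game in which the learner picks a map from samples to forecasts and the opponent picks $(P,u,\pi)$. The payoff is the expected value of $V_u(\pi)-V_u(\widehat\pi_u)$. Both strategy sets are compact metric spaces and the payoff is continuous. Such a game has a value and optimal mixed strategies [17]. It therefore suffices to find a good reply to each prior on $(P,u,\pi)$.

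Fix a prior, and draw $Z_1,\dots,Z_n$ independently from the random $P$. Let $\bar P_t=\mathbb E[P\mid Z_1,\dots,Z_{t-1}]$, the predictive law of $Z_t$. It is a trial, since it is a mixture of trials. Let $D_t(x)$ be the difference of its two conditional outcome laws, and zero if $\bar P_t(X=x)=0$. Let $q_{t,u}$ be the corresponding mean decision, and put $\widehat f_{t,u}(z)=q_{t,u}(x)\,a\,u(y)$.

The reply uses $D_t$ for a uniformly random $t\in\{1,\dots,n\}$. Given $(P,u,\pi)$, the observation $Z_t$ is independent of the earlier ones. The payoff is therefore $\frac1n\sum_t\mathbb E[Pf_{\pi,u}-\widehat f_{t,u}(Z_t)]$. Decompose each summand as
$$(P-\bar P_t)f_{\pi,u}\;+\;\bar P_t(f_{\pi,u}-\widehat f_{t,u})\;+\;\{\bar P_t\widehat f_{t,u}-\widehat f_{t,u}(Z_t)\}. \tag{7}$$
We bound the three terms uniformly in $(\pi,u)$, so their dependence on $P$ under the prior is harmless.

**First term.** Let $\|\cdot\|$ be the supremum over the functions $f_{\pi,u}$. For $t\ge2$ we have $\bar P_t-P_{t-1}=\mathbb E[P-P_{t-1}\mid Z_1,\dots,Z_{t-1}]$. Jensen's inequality and (3) give
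$$\mathbb E\|P-\bar P_t\|\le2\,\mathbb E\|P-P_{t-1}\|\le C\sqrt{\nu/(t-1)}.$$
For $t=1$ the term is at most $2$. The average over $t$ is at most $C\sqrt{\nu/n}$.

**Second term.** With $s(x)=\langle D_t(x),u\rangle$, this term is the $\bar P_t$-average of $\frac12\{\pi(x)-\operatorname{clip}(s(x)/\eta)\}\,s(x)$. It is at most $\eta/8$, because $|s|-s\operatorname{clip}(s/\eta)\le\eta/4$.

**Third term.** For each fixed $u$, the sum $M_u$ of these terms over $t$ is a sum of martingale differences in the filtration of the observations. Moreover,
$$\|\widehat f_{t,u}-\widehat f_{t,u'}\|_\infty\le3\,d(u,u'),\qquad d(u,u')=\min\{1,\|u-u'\|_\infty/\eta\}.$$
By the Azuma–Hoeffding inequality, $M_u/\sqrt n$ has sub-Gaussian increments for the metric $d$, and $\mathbb E|M_u|\le\sqrt n$ for each fixed $u$. Dudley's entropy bound [16, Theorem 8.1.3] gives $\mathbb E\sup_uM_u\le CH\sqrt n$.

Averaging (7) over $t$ completes the proof. ∎

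*Proof of Theorem 2.* We may assume $n\ge2$. Use the first half of the sample to discretize, and apply Lemma 3 to the second half.

**Covariates.** For each labeling that $\Pi$ induces on the first-half covariates, keep the first rule of the countable subclass that realizes it. Call the resulting finite class $\Pi_0$. Since $|\Delta_u|\le1$,
$$\sup_{\Pi}V_u-\max_{\Pi_0}V_u\le\sup P_X(\pi\ne\pi'),$$
where the last supremum is over pairs in $\Pi$ that agree on the first half. The sets $\{\pi\ne\pi'\}$ have VC dimension $O(\nu)$, so this supremum has expectation at most $C\sqrt{\nu/n}$. Replace $X$ by its cell in the finite partition generated by $\Pi_0$.

**Outcomes.** Let $K=\lceil n^{1/(2k+1)}\rceil$. Let $\mathcal Y$ consist of $0,1/K,\dots,1$ and the empirical $i/K$-quantiles of the first-half outcomes, $1\le i\le K$. Then $|\mathcal Y|\le2K+1$. Each open gap $I$ of $\mathcal Y$ has length and empirical mass at most $1/K$. Uniform convergence over intervals gives
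$$\mathbb E\max_IP(Y\in I)\le1/K+C/\sqrt n\le C/K.$$

Round each second-half outcome at random to one of its neighbors in $\mathcal Y$, preserving its mean. In expectation this replaces $u$ by its linear interpolant $\tilde u$. We have
$$\sum_I\sup_I|u-\tilde u|\le kK^{1-k}.$$
For $k=1$ this follows from monotonicity. For $k=2$, the error on $I$ is at most $|I|$ times the drop in slope across $I$, and the drops sum to at most $2$.

Rounding changes the difference in value between any two rules by at most $2P|u(Y)-\tilde u(Y)|$. By the last two displays, this has expectation at most $CK^{-k}$. The learner's output is supported on $\mathcal Y$, so its decisions depend on $u$ only through $u|_{\mathcal Y}$.

**Entropy.** Take $\eta=K^{-k}$. The restrictions of $\mathcal U_k$ to $\mathcal Y$ meet at most $e^{CK}$ half-open cubes of the lattice $\eta\mathbb Z^{\mathcal Y}$. For $k=1$, count the nondecreasing sequences of length at most $2K+1$ in $\{0,\dots,K\}$. For $k=2$, Bronshtein's theorem [18] gives $\log\mathcal N(\mathcal U_2,\eta)\le C\eta^{-1/2}=CK$, and a ball of radius $\eta$ meets at most $3^{2K+1}$ cubes.

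Let $\mathcal W$ be the set of normalized nondecreasing vectors in the closures of those cubes. Then $\mathcal N(\mathcal W,\eta\delta)\le e^{CK}(2/\delta)^{2K+1}$, so $H\le C\sqrt K$. For a given $n$, only finitely many games of Lemma 3 can arise, so their optimal strategies can be chosen measurably. Adding the errors gives
$$C\big\{\sqrt{\nu/n}+K^{-k}+\sqrt{K/n}\big\}\le C\big\{\sqrt{\nu/n}+n^{-k/(2k+1)}\big\}.$$

**Finite families.** If $\mathcal U$ is finite, monotonicity gives a deterministic finite grid such that every $u\in\mathcal U$ varies by at most $1/n$ on each open gap. Add one point in each gap, and round outcomes in that gap to it. This costs at most $2/n$. Apply Lemma 3 with $\mathcal W=\mathcal U|_{\mathcal Y}$, $\eta=1/n$ and $H\le1+\sqrt{\log|\mathcal U|}$. ∎

**Remark 1 (Finitely many outcome values).** Suppose $Y$ takes values in a known finite set $\mathcal Y$ containing $0$ and $1$. The covariate step and Lemma 3 with $\eta=1/n$ give regret $O(\sqrt{(\nu+|\mathcal Y|\log n)/n})$ for all of $\mathcal U_1$. The polynomial gap thus requires an unbounded number of outcome values.

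### A.4 Guarantees for the histogram first stage

Given a finite partition of $\mathcal X$, the histogram learner outputs the empirical outcome law of each arm in each cell. It outputs $\delta_0$ if the arm is empty. For a cell $B$ of probability $p_B>0$, let $\bar\Delta_B=\mathbb E[\Delta_u(X)\mid X\in B]$.

By Chernoff's bound, each arm has at least $np_B/4$ observations in $B$, except with probability $e^{-np_B/16}$. Conditioning on the counts and applying Hoeffding's inequality gives
$$\mathbb P\{\widehat\pi_u(B)\bar\Delta_B<0\}\le3\exp(-np_B\bar\Delta_B^2/16). \tag{8}$$

*Proof of Corollary 1.* Suppose $\Pi$ is finite, and use the partition that it generates, with $J$ cells. Every rule in $\Pi$ is constant on cells, so (8) gives
$$\mathbb E\,\mathcal R_u(\widehat\pi_u)\le3\sum_Bp_B|\bar\Delta_B|e^{-np_B\bar\Delta_B^2/16}\le C\sum_B\sqrt{p_B/n}\le C\sqrt{J/n}.$$
The constant rules form a $1$-pattern, so Theorem 1 gives the matching lower bound.

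Suppose $\Pi$ is infinite. Apply Theorem 1 with $m=\lfloor n^{1/(2k+1)}\rfloor$ for the full family, and with $m=\min\{\lfloor\log_8N\rfloor,\lfloor n^{1/(2k+1)}\rfloor\}$ for families of size at most $N$. Theorem 2 gives the matching upper bounds. ∎

*Proof of the upper bound in Theorem 3.* Use $J=\lceil1/h_0\rceil$ equal intervals, with $h_0$ as in Appendix A.2. By (1), $\Delta_u$ has $\beta$-Hölder constant $2L$. At most one cell contains $\tau$ in its interior, and in that case $\Delta_u(\tau)=0$. This cell contributes at most $2LJ^{-1-\beta}$ to (2).

On every other cell $\Delta_u$ has constant sign, so the contribution is $p_B|\bar\Delta_B|\mathbf 1\{\widehat\pi_u(B)\bar\Delta_B<0\}$. If $|\bar\Delta_B|\le t$ on such a cell, Markov's inequality shows that $|\Delta_u|\le2t$ on at least half of it. These cells therefore have total length at most $2C_\Delta(2t)^\kappa$.

Put $s=\sqrt{J/n}$, and group the cells according as $|\bar\Delta_B|\le s$ or $2^{i-1}s<|\bar\Delta_B|\le2^is$ for some $i\ge1$. By (8), their total expected contribution is at most
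$$2^{1+\kappa}C_\Delta\,s^{1+\kappa}\Big(1+3\sum_{i\ge1}2^{i(1+\kappa)}e^{-4^{i-1}/16}\Big)=O(s^{1+\kappa}).$$
Since $nh_0=h_0^{-2(1+\beta)/(1+\kappa)}$, both $s^{1+\kappa}$ and $J^{-1-\beta}$ are of order $h_0^{1+\beta}$, which is the claimed rate. ∎
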